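\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\PoS}{\operatorname{PoS}}
\newcommand{\RPoS}{\operatorname{RPoS}}
\newcommand{\QQ}{\mathcal{Q}}

\begin{document}

\title{An $H_n-O(\log\log n)$ Lower Bound for Equilibria Reachable from the Optimum in Undirected Network Design Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network design game has $n$ players, each of whom connects two terminals by a path, and the cost of every edge is split equally among its users. If the players start in a social optimum and improve their paths one at a time, they stop in a Nash equilibrium that costs at most $H_n$ times the optimum. Undirected graphs are known to have far cheaper equilibria: their price of stability is $O((\log\log n)^2)$. We show that these equilibria can be out of reach. For every large $n$ we construct an undirected game, with general terminal pairs and a unique optimum, in which all maximal sequences of strictly improving single-player moves from the optimum end in the same equilibrium. This equilibrium costs at least $H_n-3\ln\ln n-O(1)$ times the optimum, although the price of stability of the game is $1+o(1)$. For equilibria reachable from the optimum, the bound $H_n$ is therefore asymptotically tight in undirected graphs, even under the best order of moves.
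\end{abstract}

\section{Introduction}

In the network design game of Anshelevich et al.\,\cite{ADK}, each of $n$ players selects a path between her two terminals, and the users of an edge pay equal parts of its cost. The \emph{price of stability} compares the cheapest Nash equilibrium with the cheapest network that connects all the pairs. Anshelevich et al.\ bounded it by $H_n=1+\frac12+\dots+\frac1n$, and showed that no better bound holds for directed graphs.

Their proof gives more than the existence of a good equilibrium. Suppose that an authority builds an optimal network and then lets the players switch to cheaper paths, one player at a time. Every switch decreases Rosenthal's potential \cite{Ros}, and the potential always lies between the social cost and $H_n$ times the social cost. So the players arrive by themselves at an equilibrium within a factor $H_n$ of the optimum.

The existence statement has been improved several times for undirected graphs. Disser et al.\,\cite{DFKM} obtained the first bound below $H_n$ for all $n$. Mamageishvili, Mihal\'ak and Montemezzani \cite{MMM} obtained $H_{n/2}+\epsilon$ by comparing a global minimizer of the potential with profiles in which many players follow the path of one player. Mamageishvili \cite{Mam} recently developed such simultaneous reroutings into a bound of $O((\log\log n)^2)$, and of $O(\log\log n)$ for multicast games, where all players have the same target. For broadcast games the price of stability is constant \cite{BFM}.

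The bounds of \cite{DFKM,MMM,Mam} concern a global minimizer of the potential, and selfish players need not find one. This leaves open whether undirected graphs also improve the original, dynamic guarantee. For multicast games they do, since the $O(\log n/\log\log n)$ bound of Li \cite{Li} applies to equilibria reached from the optimum. For general games we know of no lower bound other than those inherited from the price of stability, such as the constant $348/155$ of Bil\`o et al.\,\cite{BCFM}. By \cite{Mam}, a bound inherited in this way can never exceed $O((\log\log n)^2)$.

In this paper we answer the question up to a lower-order term. There are undirected games in which the only equilibrium reachable from the optimum costs $H_n-O(\log\log n)$ times the optimum. It makes no difference whether the players play best responses, move in random order, or are scheduled by the authority. Thus any proof of a bound $(1-\epsilon)H_n$ on the price of stability of all undirected games has to use equilibria that selfish moves from the optimum cannot reach.

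Reachable equilibria have been studied for other starting points. Chekuri et al.\,\cite{CCLNO} and Charikar et al.\,\cite{CKMNS} let multicast players join an empty network, and Feldman, Snappir and Tamir \cite{FST} compare rules for choosing the next player to move. Closest to our construction is the work of Chawla et al.\,\cite{CNPSU}, in which an adversary steers a broadcast game to a bad equilibrium by adding and removing players. We also steer with temporary users, but here they have to be selfish players of a fixed game. Forcing a prescribed sequence of improvements by gadgets is familiar from hardness proofs for congestion games \cite{SV,Syr}. Those proofs do not need to limit the cost of the gadgets, whereas ours must be negligible compared with the optimum.

The directed example does not carry over, because in an undirected graph a player can follow another player to her cheap exit. Our construction moves potential from one part of the network to another. A heavily used edge holds a potential of about $\ln n$ times its cost. A small team of players collects this potential as the edge is abandoned, and spends it on moving other players to edges of their own. The team is reused many times, and so its cost is negligible.

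\section{Preliminaries}

A \emph{Shapley network design game} $G$ consists of an undirected graph with edge costs $c_e$ and of $n$ players. All edge costs in this paper are positive. The strategies of player $i$ are the simple paths between her terminals $s_i$ and $t_i$. For a strategy profile $P$, we write $k_e(P)$ for the number of players on the edge $e$, and $E(P)$ for the set of edges in use. For an edge set $F$, let $|F|=\sum_{e\in F}c_e$. The \emph{social cost} of $P$ is $\cost(P)=|E(P)|$, and a \emph{social optimum} is a profile that minimizes it.

The \emph{price} of $e$ for a player is $c_e/(k+1)$, where $k$ is the number of its \emph{other} users. The price of a path is the sum of the prices of its edges, and each player pays the price of her own path. An \emph{improving move} replaces the path of one player by a path of strictly smaller price. A \emph{Nash equilibrium} is a profile without improving moves.

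An improving move decreases the potential
\[
  \Phi(P)=\sum_{e\in E(P)}H_{k_e(P)}\,c_e
\]
by the amount that the player saves. Hence every maximal sequence of improving moves is finite and ends in a Nash equilibrium. A profile is \emph{reachable} from $P$ if some sequence of improving moves, possibly empty, leads to it from $P$.

The price of stability $\PoS(G)$ is the minimum of $\cost(N)/\cost(O)$ over Nash equilibria $N$, where $O$ is a social optimum. We define the \emph{reachable price of stability} $\RPoS(G)$ by restricting this minimum to equilibria that are reachable from some social optimum. Let $\RPoS(n)$ be its supremum over undirected games with $n$ players. If $N$ is reachable from $O$, then
\begin{equation}\label{eq:upper}
  \cost(N)\le\Phi(N)\le\Phi(O)\le H_n\cost(O),
\end{equation}
and so $\RPoS(n)\le H_n$ \cite{ADK}.

\section{The $\approx H_n$ lower bound}

\begin{theorem}\label{thm:main}
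For every sufficiently large $n$ there is an undirected Shapley network design game with $n$ players and a unique social optimum $O$, such that all maximal sequences of improving moves from $O$ end in the same Nash equilibrium $N$, and
\[
  \cost(N)\ge\bigl(H_n-3\ln\ln n-O(1)\bigr)\cost(O).
\]
The price of stability of this game is $1+O(1/\log n)$. Consequently,
\[
  H_n-3\ln\ln n-O(1)\le\RPoS(n)\le H_n .
\]
\end{theorem}

The proof has two independent parts. First we allow obedient \emph{helpers}, who enter and leave edges according to a script, and we give a script that drives a game from its optimum to an expensive equilibrium. Then we replace every helper by $27$ selfish players whose improving moves carry out the script. The replacement is cheap as long as, for every helper, the prices at which she leaves edges nearly cancel the prices at which she enters them.

\subsection{Scripts}

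Let $G$ be a game, whose players we call \emph{residents}, and let there be $m$ helpers. A \emph{placement} declares each helper idle or puts her on one edge of $G$. A helper counts as a user of her edge. Prices are defined as before, for residents and helpers alike.

A \emph{script} consists of placements $h_0,\dots,h_T$ and profiles $Q_0,\dots,Q_T$ of the residents. All helpers are idle in $h_0$ and in $h_T$. \emph{Step} $\tau$ changes $h_{\tau-1}$ into $h_\tau$ and is made by one helper. She \emph{enters} an edge after being idle, \emph{leaves} her edge and becomes idle, or \emph{pauses} and stays idle.

After each step the residents react. Let $\QQ_0=\{Q_0\}$, and for $\tau\ge1$ let $\QQ_\tau$ be the set of profiles reachable from $Q_{\tau-1}$ under the placement $h_\tau$. The pairs $(h_\tau,Q)$ with $Q\in\QQ_\tau$ are the \emph{configurations} of the script. We require the following.

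\begin{enumerate}
\item[(S1)] For every $\tau$, the profile $Q_\tau$ is the unique member of $\QQ_\tau$ in which no resident has an improving move under $h_\tau$.
\item[(S2)] If $\QQ_\tau$ has more than one member, then $\tau<T$, and the steps $\tau$ and $\tau+1$ enter edges $e$ and $e'$. Moreover, $k_e(Q)\ge k_e(Q_{\tau-1})$ for all $Q\in\QQ_\tau$, and $k_{e'}(Q)<k_{e'}(Q_\tau)$ for all $Q\in\QQ_\tau\setminus\{Q_\tau\}$.
\item[(S3)] In every configuration, for every edge $e$ and every helper who is idle or on $e$, the price of $e$ is strictly smaller than the price of any other path between the ends of $e$.
\item[(S4)] $Q_0$ is the unique social optimum of $G$. For every edge of $E(Q_0)$, some resident has the two ends of this edge as her terminals.
\end{enumerate}

Condition (S2) will make step $\tau+1$ wait until the residents have finished reacting.

The \emph{profit} of step $\tau$ is $-p$ if the helper enters an edge and $+p$ if she leaves it, where $p$ is her price for that edge in $(h_{\tau-1},Q_{\tau-1})$. A pause has profit $0$. The \emph{balance} of a helper is the sum of the profits of her steps so far. A script is \emph{$B$-bounded} if all edges cost at most $B$, every resident pays at most $B$ in every configuration, and all balances stay in $[-B,B]$.

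\begin{lemma}\label{lem:script}
For every sufficiently large $n$ there is a $4$-bounded script with $m$ helpers and $n-27m$ residents such that $m=O(\cost(Q_0)/\log n)$ and
\[
  \cost(Q_T)\ge\bigl(\ln n-3\ln\ln n-O(1)\bigr)\cost(Q_0).
\]
\end{lemma}

\begin{lemma}\label{lem:selfish}
Given a $B$-bounded script with $m$ helpers on a game $G$, one can extend $G$ to an undirected game $\widehat G$ with $27m$ additional players such that:
\begin{enumerate}
\item[(i)] $\widehat G$ has a unique social optimum $O$, and $\cost(O)\ge\cost(Q_0)$;
\item[(ii)] all maximal sequences of improving moves from $O$ end in the same profile, and in this profile the residents play $Q_T$;
\item[(iii)] $\widehat G$ has a Nash equilibrium of cost at most $\cost(Q_0)+40000\,mB$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:selfish} to the script of Lemma~\ref{lem:script}. By (i) and (iii), both the optimum and the cheapest equilibrium cost between $\cost(Q_0)$ and $(1+O(1/\log n))\cost(Q_0)$. By (ii), the only equilibrium reachable from $O$ costs at least $\cost(Q_T)$. Dividing the factor in Lemma~\ref{lem:script} by $1+O(1/\log n)$ changes it by $O(1)$, and $H_n=\ln n+O(1)$. The upper bound is \eqref{eq:upper}.
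\end{proof}

\subsection{A script with an expensive outcome}

We now prove Lemma~\ref{lem:script}. Throughout, $n$ is large and
\[
  L=\lceil\ln n\rceil,\quad M=\Bigl\lfloor\frac{n}{10L}\Bigr\rfloor,\quad
  K=\Bigl\lfloor\frac{M}{L^2}\Bigr\rfloor,\quad r=\Bigl\lceil\frac{3M}{L}\Bigr\rceil,\quad
  q=L^2,\quad m=2LK+5r .
\]
In particular, $m=\Theta(M/L)$.

A \emph{strand} is a path of at least five edges of equal cost whose inner vertices have degree two in $G$. The cost of a strand is the total cost of its edges. A strand is \emph{anchored} if for each of its edges there is one resident, called an \emph{anchor}, whose terminals are the ends of that edge. The graph has two kinds of components.

\begin{itemize}
\item The \emph{line} has vertices $w_0,\dots,w_M$. Its $j$-th \emph{segment} consists of two strands between $w_{j-1}$ and $w_j$. The \emph{main strand} is anchored, has $2L$ edges, and costs $1$. The \emph{bypass} has five edges and costs $1/L$. There are $M$ residents, the \emph{travellers}, with terminals $w_0$ and $w_M$.
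\item A \emph{store} has a center, $q$ left vertices and $q$ right vertices. The center is joined to each of the other $2q$ vertices by a \emph{spoke}, an anchored strand with five edges and cost $2$. Each left vertex is joined to each right vertex by a \emph{chord}, a strand with five edges and cost $1$. Each chord has one resident, its \emph{owner}, whose terminals are the ends of the chord.
\end{itemize}

There is one line, and there are $S$ stores, where $S$ is determined below. In $Q_0$, each anchor uses her own edge, the travellers use the main strands, and each owner uses two spokes.

\begin{lemma}\label{lem:start}
$Q_0$ is a Nash equilibrium and satisfies \textup{(S4)}.
\end{lemma}

\begin{proof}
The anchors force every feasible network to connect all vertices of each component of the forest $E(Q_0)$. An optimal network contains a bypass or a chord either entirely or not at all, so we may regard these strands as single edges. Each of them is more expensive than every edge of $E(Q_0)$ in its component. Hence $E(Q_0)$ is the unique minimum spanning forest, and (S4) follows.

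A traveller pays $1/(M+1)<1/L$ per segment. An owner pays $4/(q+1)<1$, and each of her other paths contains an unused chord. The anchors have no improving move by the observation that follows.
\end{proof}

A \emph{layer} of a strand consists of one helper on each of its edges. To \emph{fill} a strand, we let helpers enter one at a time, completing each layer before starting the next. To \emph{drain} it, we let them leave one at a time, top layer first. Residents other than anchors use whole strands. Thus the numbers of users of two edges of a strand never differ by more than one.

Consider an edge $e$ of cost $c$, and an anchor on $e$, a helper on $e$, or an idle helper. Let $k$ be the number of other users of $e$. Any other path between the ends of $e$ contains all the remaining edges of the strand, and each of these has at most $k+2$ users. Its price is at least $4c/(k+3)>c/(k+1)$. So anchors never move, and (S3) holds.

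The script is a sequence of rounds of two kinds. In a round, each helper enters and leaves at most one edge. Between rounds all helpers are idle.

\begin{lemma}\label{lem:line}
For a segment whose main strand carries all travellers, there is a round that satisfies \textup{(S1)} and \textup{(S2)} and moves them all to the bypass. Its total profit $g$ satisfies $\ln K-3\le g\le L$.
\end{lemma}

\begin{proof}
Fill the main strand with $K$ layers, fill the bypass with $r$ layers, drain the main strand, and drain the bypass. This takes exactly $m$ helpers.

A traveller's choices in different segments are independent. In each of the other segments, the strand that all travellers use is strictly cheaper than the other one. So only the present segment matters.

Nobody moves until the first step after which the price of the bypass is smaller than $1/(M+1+K)$, the price of the main strand. With $r-1$ layers the bypass has price $1/(Lr)\le1/(3M)$. Hence this step occurs, and both it and the next step enter the bypass. Each traveller who then switches makes the bypass cheaper and the main strand more expensive. So nobody switches back, and the reaction ends exactly when all travellers are on the bypass. This gives (S1) and (S2). From then on they pay at most $1/(LM)$ for the bypass, while the main strand has price at least $1/(K+2)$. They do not move again.

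The total profit is
\[
  g=\sum_{k=1}^{K}\Bigl(\frac1{k+1}-\frac1{M+1+k}\Bigr)+g',
\]
where $g'$ is the profit made on the bypass. A helper on the bypass leaves at no higher a price than she entered, and the entry prices there sum to at most $H_r/L\le1$. Hence $-1\le g'\le0$, and the bounds on $g$ follow.
\end{proof}

\begin{lemma}\label{lem:store}
For a store in its initial state, there is a round that satisfies \textup{(S1)} and \textup{(S2)} and moves every owner to her chord. Its total profit is $-d$, where $q^2/3\le d\le q^2$.
\end{lemma}

\begin{proof}
The round has four stages and takes $20q^2+5q^3\le m$ helpers. Apart from her two spokes and her own chord, an owner has only paths with two spokes and at least one chord, and paths with at least three chords. Call these paths \emph{detours}.

\emph{Stage 1: fill every spoke with $2q$ layers.} This only lowers the payments of the owners, and all chords remain unused. Nobody moves.

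\emph{Stage 2: fill the chords with $q$ layers each, one chord after another.} An owner on her spokes pays between $4/(3q+1)$ and $2/(q+1)$. Every spoke has price at least $2/(3q+2)$, and every chord at least $1/(q+2)$. Since
\[
  \frac4{3q+2}+\frac1{q+2}\ge\frac2{q+1}
  \qquad\text{and}\qquad
  \frac3{q+2}\ge\frac2{q+1},
\]
a detour is never improving. Neither is an unused chord.

The owner of the chord being filled moves to it as soon as it is cheaper than her spokes. This does not happen before the first layer is complete. It happens at the latest when $q-1$ layers are complete, because $1/q<4/(3q+1)$. The steps before and after her move therefore enter her chord, which gives (S2). She does not return, as for the rest of the stage her chord does not become more expensive and her spokes do not become cheaper.

\emph{Stage 3: drain the spokes.} Every owner pays $1/(q+1)$. Two spokes have price at least $4/(3q+2)$, and three chords have price $3/(q+2)$. Nobody moves.

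\emph{Stage 4: drain the chords, removing a layer from all chords before starting on the next layer.} At any time there is a $k\ge0$ such that every chord edge carries $k$ or $k+1$ helpers. An owner pays at most $1/(k+1)$. Three other chords have price at least $3/(k+3)\ge1/(k+1)$, and two spokes have price $2$. Nobody moves, during the stage or after it.

Layer $k$ of a chord enters at a total price between $1/(k+1)$ and $1/k$, and it leaves at a total price of $1/(k+1)$. The first layer enters at a total price of exactly $1$. The loss per chord is thus between $1/2$ and $1$. The profit on the spokes is between $0$ and $4qH_{2q+1}$. For large $q$ this gives $q^2/3\le d\le q^2$.
\end{proof}

It remains to order the rounds and to assign the helpers so that the balances stay bounded.

\begin{proof}[Proof of Lemma~\ref{lem:script}]
If the sum of all balances is positive, we run a round on a new store. Otherwise we run a round on a new segment, and we stop if no segment is left. Let $S$ be the number of stores used. Between rounds the sum of the balances lies in $[-q^2,L]$, so their average lies in $[-1,1]$. At the end, $-d<Mg-Sd\le0$. By Lemmas~\ref{lem:line} and~\ref{lem:store},
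\begin{equation}\label{eq:stores}
  Mg\le Sq^2\le 3ML+3q^2 .
\end{equation}

A round offers $m$ roles, some of which may consist in doing nothing. Each role has a net profit in $[-1,1]$ that does not depend on who plays it. We match the helpers, in increasing order of balance, with the roles, in decreasing order of net profit. Suppose that any two balances differ by at most $2$ before the round. Their difference afterwards is the sum of two numbers of opposite signs, each of absolute value at most $2$. So it is again at most $2$ in absolute value. All balances therefore lie in $[-3,3]$ between rounds, and in $[-4,4]$ at all times. Edges cost at most $1$, anchors and owners pay at most $1$, and travellers pay at most $2$. The script is $4$-bounded.

There are $M+2LM+S(q^2+10q)$ residents. By \eqref{eq:stores}, this number plus $27m$ is less than $10LM\le n$. We bring the number of residents to $n-27m$ by adding an isolated edge of cost $1$ and residents whose terminals are its ends. This preserves (S1)--(S4).

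Now $\cost(Q_0)=M+4qS+1$, so $m=O(\cost(Q_0)/L)$. Also $\cost(Q_T)\ge Sq^2$. Using \eqref{eq:stores}, $g\le L$ and $q=L^2$, we obtain
\[
  \frac{\cost(Q_0)}{\cost(Q_T)}\le\frac{1+1/M}{g}+\frac4q=\frac{1+O(1/L)}{g}.
\]
Hence $\cost(Q_T)/\cost(Q_0)\ge g-O(1)\ge\ln n-3\ln\ln n-O(1)$.
\end{proof}

\subsection{Selfish players that follow a script}

We now prove Lemma~\ref{lem:selfish}. By scaling the costs, assume $B=1$. After each step that leaves an edge, insert a pause of the same helper. By (S2) no resident reacts to a leaving step, so the result is again a $1$-bounded script. Let $T$ be its number of steps.

Each helper is replaced by a \emph{worker}, two \emph{companions} and $24$ \emph{guards}. The worker has one intended path for each position that the helper takes in the script. The cost of its first edge records her balance, which makes each of her steps almost a tie. The companions keep her from skipping or undoing steps, and they pass the turn to the next helper. The guards make the starting profile optimal.

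Fix a helper with $X$ steps. Her \emph{position} $x\in\{0,\dots,X\}$ is her situation after $x$ of these steps: she is idle, or she is on an edge $e_x=u_xv_x$. Let $\beta_x$ be her balance at that time. Because of the pauses,
\begin{equation}\label{eq:three}
  \text{at most one of any three consecutive positions is not idle.}
\end{equation}
We add the following parts for this helper. The number $\delta>0$ is chosen afterwards.

\begin{enumerate}
\item \emph{Combs.} The \emph{source comb} has \emph{teeth} $a_xb_x$ for $x=-1,\dots,X$. The \emph{target comb} has teeth $a'_xb'_x$ for $x=-1,\dots,X+1$. A tooth is an edge of cost $10$. The vertices $a_x,a'_x$ are \emph{tips}, and $b_x,b'_x$ are \emph{joints}. In each comb, the joints $x$ and $x+1$ are connected by \emph{link} $x$, a path of three edges with costs $100-\alpha$, $\mu$ and $100$. The small numbers $\alpha$ and $\mu$ are given in item~4.

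\item \emph{Connectors.} Each position $x$ has two edges of cost $140$. If it is idle, they join $b_x$ and $b'_x$ to a new vertex $z_x$. Otherwise they are $b_xu_x$ and $v_xb'_x$.

\item \emph{Access edges.} The worker has new terminals $s$ and $t$. For $0\le x\le X$, there is an edge $sa_x$ of cost $2000+\beta_x-x\delta$ and an edge $a'_xt$ of cost $2000$. Each comb has one companion with two new terminals. One is joined to all even tips of the comb and the other to all odd tips, by edges of cost $2000$.

\item \emph{Gates.} Link $-1$ of the source comb has $\alpha=\mu=\delta$. If step $\tau$ takes the helper from position $x$ to $x+1$, then link $x$ of the source comb is the \emph{gate of step $\tau$}, and it has $\mu=4\tau\delta$.
\begin{itemize}
\item If $\tau=1$, or if step $\tau-1$ is made by the same helper, the gate has $\alpha=5\tau\delta$.
\item Otherwise step $\tau-1$ takes another helper to some position $y$. The gate then has $\alpha=3\tau\delta$, and its middle edge also serves as the middle edge of link $y$ in the target comb of that helper.
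\end{itemize}
Link $x$ of the target comb has $\alpha=5T(x+1)\delta$. It has $\mu=\delta$ unless its middle edge belongs to a gate.
\end{enumerate}

The worker is \emph{in position $x$} if she uses the path
\[
  s,\ a_x,\ b_x,\ u_x,\ v_x,\ b'_x,\ a'_x,\ t,
\]
with $z_x$ in place of $u_x,v_x$ for an idle position. A companion is \emph{on link $x$} if her path consists of two access edges, the teeth $x$ and $x+1$ of her comb, and link $x$. In the starting profile $O$, the residents play $Q_0$, every worker is in position $0$, and every companion is on link $-1$.

\begin{enumerate}
\item[5.] \emph{Pins.} Each of the six access edges used in $O$ costs $2000$. We replace it by a \emph{pin}, a path of four edges of cost $1000$. For each edge of a pin we add a guard, whose terminals are the ends of that edge and who uses it in $O$.
\end{enumerate}

We continue to count a pin as an access edge. While the guards stay on their edges, its price for the worker or companion at whose terminal it starts is $2000$, as before.

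We choose $\delta$ so small that the $\delta$-terms of all edges together have absolute value less than $1/10$. We also make it smaller than every positive difference between two prices of paths of $G$, taken over all helpers and configurations. There are finitely many such prices.

A profile of $\widehat G$ is \emph{regular} if the following hold.
\begin{itemize}
\item Every guard uses her own edge.
\item Every worker is in some position $x$, and each of her companions is on link $x-1$ (\emph{behind}) or on link $x$ (\emph{ahead}).
\item The residents use paths of $G$, and together with the placement given by the workers they form a configuration.
\end{itemize}

\begin{lemma}\label{lem:moves}
In a regular profile, every improving move is of one of the following kinds.
\begin{enumerate}
\item[(a)] A resident moves to a path of $G$.
\item[(b)] A companion changes from behind to ahead, or conversely.
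\item[(c)] A worker moves to the path of a position $y$, possibly with $e_y$ replaced by another path of $G$ between its ends. Both of her companions use tooth $y$ of their combs.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the $\delta$-terms, since every comparison below has a margin of at least $1$.

A resident pays at most $1$, and she can leave $G$ only through a connector, whose price is at least $70$. A guard pays at most $1000$. Any other path for her contains the other three edges of her pin, at a price of at least $1000$, and a further access edge.

A companion pays $4000+15+200=4215$. A worker pays at most $4001+10+280+1=4292$. For either player, the first and last access edges of any path have a total price of at least $3999$. Any further access edge has price at least $999$. An improving path therefore has exactly two access edges. It consists of an access edge, a tooth, a path $W$ between two joints, a tooth and an access edge, and $W$ contains no tooth.

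Call the connectors and the outer edges of links \emph{long}. A long edge has at most one user. One of its ends is a joint. The other lies in a \emph{cell}, by which we mean a middle edge, a vertex $z_x$, or the whole graph $G$. So $W$ splits at its joints into \emph{hops}, each of which uses two long edges and one cell. A \emph{link hop} uses two outer edges of links and has price at least $100$. A \emph{connector hop} uses two connectors and has price at least $140$.

\emph{Companions.} Here $W$ connects two different joints of the companion's comb. Her two teeth have a total price of at least $15$, so $W$ must have price below $210$. For her, the outer link edges of this comb have price $100$. The connectors at this comb have price $140$, except for one of price $70$. A single connector hop thus has price at least $210$, and two or more hops have price at least $70+100+2\cdot50$. Hence $W$ is a single link hop. Two links of one comb never share a middle edge, so $W$ is a link of her comb. If neither of its teeth is used by the worker, she pays $4220$. This leaves (b).

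\emph{Workers.} Here $W$ leads from the worker's source comb to her target comb. Her teeth have a total price of at least $10$, so $W$ must have price below $300$. Her own connectors have price $140$ for her. If $W$ has several hops and the first or the last is a connector hop, then its price is at least $210+100$. Three or more hops have price at least $300$.

A link hop stays in one comb, or it joins the source comb of one helper to the target comb of another. Thus neither one nor two link hops can join the two combs of the same helper. Hence $W$ is a single connector hop, from some $b_y$ to some $b'_{y'}$.

If one of the two teeth is not used by a companion, the worker pays at least $3999+15+280=4294$. So both are, and $y,y'\in\{x-1,x,x+1\}$, where $x$ is her current position. The two connectors end in the same cell, and \eqref{eq:three} gives $y=y'$. This is (c).
\end{proof}

We next decide which moves of kinds (b) and (c) are improving. A move of kind (b) does not change the total price of the companion's teeth and access edges, so only the links matter.

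In a target comb, link $x$ is always strictly cheaper than link $x-1$, because $\alpha$ grows by $5T\delta$ and a middle edge costs at most $4T\delta$. Therefore:
\begin{equation}\label{eq:target}
  \text{a target companion strictly prefers being ahead.}
\end{equation}

For its source companion, the gate of step $\tau$ has price $200-\tau\delta$ or $200+\tau\delta$. We call it \emph{open} in the first case and \emph{closed} in the second. A gate with $\alpha=5\tau\delta$ is always open. A gate with $\alpha=3\tau\delta$ is open exactly when the other helper's target companion uses its middle edge. The price of the preceding link differs from $200$ by less than $\tau\delta$. Therefore, as long as her worker has a next step:
\begin{equation}\label{eq:source}
  \begin{gathered}
  \text{a source companion strictly prefers being ahead if the gate of that step is open,}\\
  \text{and strictly prefers being behind if it is closed.}
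  \end{gathered}
\end{equation}

Finally, let $p_x$ be the current price of $e_x$ for a worker, with $p_x=0$ for an idle position. If both companions are on link $x$, the price of position $x$ exceeds that of position $x+1$ by
\begin{equation}\label{eq:worker}
  \delta+(p_x-p_{x+1})-(\beta_{x+1}-\beta_x).
\end{equation}
By the definition of the balance, this equals $\delta$ at the prices at which the script makes this step.

\begin{lemma}\label{lem:run}
Every maximal sequence of improving moves from $O$ ends in the regular profile in which the residents play $Q_T$, all workers are in their last positions, all source companions are behind, and all target companions are ahead.
\end{lemma}

\begin{proof}
We say that a regular profile is in \emph{phase} $\tau$ if the following hold.
\begin{enumerate}
\item[(P1)] The workers are in the positions reached after the steps $1,\dots,\tau$, and the profile of the residents belongs to $\QQ_\tau$.
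\item[(P2)] A source companion is ahead only if the gate she is on is open.
\item[(P3)] A target companion is behind only if her worker is in position $0$ or made step $\tau$.
\end{enumerate}
The profile $O$ is in phase $0$. We show that an improving move in phase $\tau$ leads to phase $\tau$ or $\tau+1$.

Suppose that the next step of some worker is $\tau'>\tau$ and that its gate is open. Then $\tau'=\tau+1$. This is clear if $\tau'=1$ or if she made step $\tau'-1$ herself. Otherwise step $\tau'-1$ takes another worker to a position $y$, and that worker's target companion is on link $y$. So that worker has reached position $y$, which again gives $\tau'-1=\tau$. In this case her target companion is ahead.

We go through the moves allowed by Lemma~\ref{lem:moves}.

\emph{Residents and companions.} A resident's move stays in $\QQ_\tau$ by definition. By \eqref{eq:target}, a target companion only moves ahead, and by the previous paragraph this does not close the gate of any worker's next step. By \eqref{eq:source} and (P2), a source companion only moves ahead, and only onto an open gate. All these moves preserve the phase.

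\emph{A worker keeps her position and replaces her edge of $G$.} This is not improving, by (S3).

\emph{A worker moves back.} Both of her companions are behind, so by (P3) she made step $\tau$. If the residents still play $Q_{\tau-1}$, she loses $\delta$ by \eqref{eq:worker}. Otherwise (S2) says that step $\tau$ entered an edge whose price has not risen since, and she loses at least $\delta$. By (S3), using another path of $G$ does not help her.

\emph{A worker moves forward.} Both of her companions are ahead, so by (P2) her next step is $\tau+1$. If the residents do not yet play $Q_\tau$, then by (S2) this step enters an edge whose price is higher than in the script. The excess is more than $\delta$, so by \eqref{eq:worker} and (S3) the move is not improving. If the residents play $Q_\tau$, then the path of her next position saves her exactly $\delta$. By (S3) and the choice of $\delta$, no variant of this path is improving.

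After such a forward move, (P1) holds for $\tau+1$ and no source companion is ahead. If step $\tau$ was made by another worker, that worker's target companion is ahead, because the gate was open. So the new profile is in phase $\tau+1$.

Now consider the last profile of the sequence, and let $\tau$ be its phase. The residents play $Q_\tau$ by (S1), and all target companions are ahead by \eqref{eq:target}. Suppose that $\tau<T$. Then the gate of step $\tau+1$ is open, so its source companion is ahead by \eqref{eq:source}. Her worker can then save $\delta$, a contradiction. Hence $\tau=T$. All source companions are behind, since a source comb has no link $X$.
\end{proof}

\begin{lemma}\label{lem:opt}
$O$ is the unique social optimum of $\widehat G$.
\end{lemma}

\begin{proof}
Let $F$ be the edge set of any profile. Let $F_0$ be its part in $G$, and let $F_i$ be its part among the edges added for helper $i$, with a shared middle edge assigned to the helper of the gate. Let $A_i$ be the corresponding part of $E(O)$. It is a tree made of six pins, four teeth, two links and two connectors, so $|A_i|<24000+721$. Let $\kappa_i$ be the number of connectors in $F_i$ that have an end in $G$. We claim that
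\begin{equation}\label{eq:own}
  |F_i|-\kappa_i\ge|A_i|,\qquad\text{with equality only if }F_i=A_i .
\end{equation}
Subtracting $\kappa_i$ amounts to charging $139$ for these connectors, none of which is in $A_i$.

If $F$ misses an edge of a pin, then the guard of that edge uses the other three edges and another access edge at the same terminal. So the access edges of $F$ at any of the six terminals cost at least $4000$. They cost at least $4998$ if one of them is not the pin. In that case \eqref{eq:own} holds strictly.

Otherwise the six pins are the only access edges in $F_i$. Each companion then has to use the teeth $-1$ and $0$ and link $-1$. The worker has to travel from $b_0$ to $b'_0$. If she passes through $z_0$, then $F_i\supseteq A_i$. If not, she uses the first edge of link $0$ of her source comb. She also uses all of link $0$ of her target comb, whose middle edge is not shared. These edges cost more than $299$, whereas the two connectors of position $0$ cost $280$. This proves \eqref{eq:own}.

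Let $\kappa=\sum_i\kappa_i$. Suppose that the ends of an edge of $E(Q_0)$ lie in different components of $F_0$. By (S4) some resident connects them in $F$, so each of the two components contains an end of a connector of $F$. There are at most $\kappa$ such components. By adding at most $\kappa$ edges of $E(Q_0)$ to $F_0$, we can therefore connect the ends of every edge of $E(Q_0)$, and hence the terminals of every resident. Edges of $G$ cost at most $1$, so $|F_0|+\kappa\ge\cost(Q_0)$.

Adding \eqref{eq:own} for all $i$ gives $|F|\ge\cost(O)$. In case of equality, $F_i=A_i$ for all $i$. These trees are disjoint from $G$ and from each other, so the added players use their paths of $O$. The residents then play an optimum of $G$, which is $Q_0$ by (S4).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:selfish}]
Part (i) follows from Lemma~\ref{lem:opt}, and part (ii) from Lemma~\ref{lem:run}.

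For (iii), take the final profile of Lemma~\ref{lem:run} and let the residents play $Q_0$ instead of $Q_T$. All workers are in idle positions, so the profile is regular, with configuration $(h_0,Q_0)$. No resident has an improving move in $G$, by (S1). The target companions are ahead, and the source companions cannot move ahead. The only tooth number used by both companions of a worker is her current, idle position. By Lemma~\ref{lem:moves} and \eqref{eq:target}, the profile is a Nash equilibrium. For each helper it uses six pins, at most six other access edges, four teeth, two links and two connectors, which together cost less than $40000$.
\end{proof}

\section{Conclusion}

We showed that the cheapest equilibrium reachable from the optimum of an undirected network design game can cost $(1-o(1))H_n$ times the optimum. Undirected graphs thus have exponentially better equilibria than directed graphs in the worst case \cite{Mam}, but asymptotically the same guarantee for selfish moves from the optimum.

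The theorem gives no lower bound on the price of stability itself. Its proof relies on general terminal pairs and on single-player moves with very small gains. It would be interesting to know what happens when players move only for a fixed relative gain, or in small coalitions, and whether Li's bound is tight for reachable equilibria of multicast games. The additive gap of $O(\log\log n)$ also remains. In particular, we do not know whether the bound $H_{n/2}+\epsilon$ of \cite{MMM} holds for reachable equilibria.

\begin{thebibliography}{99}

\bibitem{ADK}
E.~Anshelevich, A.~Dasgupta, J.~Kleinberg, \'E.~Tardos, T.~Wexler, and T.~Roughgarden.
The price of stability for network design with fair cost allocation.
\emph{SIAM Journal on Computing}, 38(4):1602--1623, 2008.

\bibitem{BCFM}
V.~Bil\`o, I.~Caragiannis, A.~Fanelli, and G.~Monaco.
Improved lower bounds on the price of stability of undirected network design games.
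\emph{Theory of Computing Systems}, 52(4):668--686, 2013.

\bibitem{BFM}
V.~Bil\`o, M.~Flammini, and L.~Moscardelli.
The price of stability for undirected broadcast network design with fair cost allocation is constant.
In \emph{FOCS}, 2013.

\bibitem{CKMNS}
M.~Charikar, H.~Karloff, C.~Mathieu, J.~Naor, and M.~Saks.
Online multicast with egalitarian cost sharing.
In \emph{SPAA}, 2008.

\bibitem{CNPSU}
S.~Chawla, J.~Naor, D.~Panigrahi, M.~Singh, and S.~W. Umboh.
Timing matters: online dynamics in broadcast games.
In \emph{WINE}, 2018.

\bibitem{CCLNO}
C.~Chekuri, J.~Chuzhoy, L.~Lewin-Eytan, J.~Naor, and A.~Orda.
Non-cooperative multicast and facility location games.
In \emph{EC}, 2006.

\bibitem{DFKM}
Y.~Disser, A.~E. Feldmann, M.~Klimm, and M.~Mihal\'ak.
Improving the $H_k$-bound on the price of stability in undirected Shapley network design games.
arXiv:1211.2090, 2012.

\bibitem{FST}
M.~Feldman, Y.~Snappir, and T.~Tamir.
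The efficiency of best-response dynamics.
In \emph{SAGT}, 2017.

\bibitem{Li}
J.~Li.
An $O(\log n/\log\log n)$ upper bound on the price of stability for undirected Shapley network design games.
\emph{Information Processing Letters}, 109(15):876--878, 2009.

\bibitem{Mam}
A.~Mamageishvili.
Random group rerouting in network-design games.
arXiv:2612.09624, 2026.

\bibitem{MMM}
A.~Mamageishvili, M.~Mihal\'ak, and S.~Montemezzani.
An $H_{n/2}$ upper bound on the price of stability of undirected network design games.
In \emph{MFCS}, 2014. arXiv:1406.3597.

\bibitem{Ros}
R.~W. Rosenthal.
A class of games possessing pure-strategy Nash equilibria.
\emph{International Journal of Game Theory}, 2:65--67, 1973.

\bibitem{SV}
A.~Skopalik and B.~V\"ocking.
Inapproximability of pure Nash equilibria.
In \emph{STOC}, 2008.

\bibitem{Syr}
V.~Syrgkanis.
The complexity of equilibria in cost sharing games.
In \emph{WINE}, 2010.

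\end{thebibliography}

\end{document}
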